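# A Short Proof of the Pseudo-Dimension Bounds for Greedy-Best-First and A* Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue and Oki bounded the number of samples needed to learn heuristic values for path-finding on $n$ vertices. Their main theorem states that the pseudo-dimension for A* search (A*) is $O(n^2\lg n)$, and its proof relies on counting the faces of a hyperplane arrangement. We give a short proof that needs no geometry and no external result. Regard each possible comparison of two scores as a match between two vertices. Then the numbers of matches won by the $n$ vertices determine the search on all sampled instances at once. This yields the theorem with an explicit constant, together with its variants for bounded degrees, bounded integer weights, and greedy best-first search (GBFS). We also shorten the proofs of their lower bound and of their bound for inconsistency functions.

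## 1 Introduction

GBFS and A* [8] look for a path by repeatedly expanding a vertex of smallest score. The score includes a heuristic value, which estimates the remaining distance to the goal. If these values are learned from sampled instances, we need to know how many samples make training performance a reliable guide to future performance.

Sakaue and Oki [10] answered this by bounding the pseudo-dimension of the associated class of utility functions. For A*, they associate a hyperplane with every possible comparison of two scores and invoke a bound on the size of the resulting arrangement. Since scores can tie, this bound must cover faces of every dimension. However, the comparisons have a special form: raising the heuristic value of a vertex can only make that vertex lose. This suggests a question: *is this monotonicity enough to count the behaviors of A\* directly?*

### 1.1 Our contribution

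We show that it is, in the full generality of [10]: arbitrary non-negative weights, arbitrary real heuristic values, ties, and any utility of the execution, with or without reopening.

1. Section 3 proves the $O(n^2\lg n)$ bound for A* and its three companion bounds [10, Theorems 1–4]. From [10] we keep the plan of counting executions and the count of $g$-costs by simple paths. The arrangement and the face-counting theorem are replaced by one double count (Lemma 1), which also covers ties.
2. Section 4 proves the $\Omega(n)$ lower bound [10, Theorem 5] with instances of five edges each.
3. Section 5 proves the $O(n\lg n)$ bound for inconsistency functions [10, Theorem 6] without dual classes or piecewise decompositions.

Section 3 alone is a complete proof of the main theorem. As a supplement, Appendix A sharpens the bound to $O(n^2)$ for A* with reopening.

### 1.2 Related work

**Data-driven algorithm design.** Gupta and Roughgarden [7] introduced this framework, and their analysis of greedy algorithms already lists all comparisons that an execution might make. General tools for many parameters are due to Balcan et al. [2] and Bartlett, Indyk, and Wagner [3]. They rest on Sauer's lemma or on bounds for sign patterns of polynomials, neither of which we use. Futuhi and Sturtevant [6] rederived the $O(n\lg n)$ bound for A* with equal edge costs and studied pattern databases and neural heuristics. For general weights, they cite the bound of [10].

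**Chow parameters.** Lemma 1 and Section 5 adapt the classical argument of Chow [4], by which a Boolean threshold function is determined by the number and the vector sum of its true points. Lemma 1 also extends the familiar fact that an acyclic orientation of a graph is determined by its out-degrees. Similar per-vertex counts appear in Pak–Stanley labelings of arrangements [5]. What we add is the application of this idea to heuristic search.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\lg=\log_2$.

### 2.1 Background on learning theory

**Definition 1.** A class $\mathcal H$ of real-valued functions *shatters* $x_1,\dots,x_N$ if, for some thresholds $z_1,\dots,z_N$, every subset of $[N]$ equals $\{k : h(x_k)\ge z_k\}$ for some $h\in\mathcal H$. The *pseudo-dimension* $\mathrm{Pdim}(\mathcal H)$ is the largest such $N$.

For functions with values in $[0,H]$, an i.i.d. sample of size $O\big(\frac{H^2}{\epsilon^2}(\mathrm{Pdim}(\mathcal H)\lg\frac H\epsilon+\lg\frac1\delta)\big)$ estimates all their expectations to within $\epsilon$ with probability at least $1-\delta$ [1]. This motivates the bounds below but plays no part in their proofs.

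### 2.2 Problem formulation

We use the model of [10].

**Path-finding instances.** Fix a set $V$ of $n\ge2$ vertices and a goal $t\in V$. An instance consists of a simple directed graph on $V$, edge weights $w_e\ge0$, and a start $s\ne t$ from which $t$ is reachable. Let $\Pi$ be a class of instances.

**Algorithm description.** The parameter is a vector $\rho\in\mathbb R^V$ of heuristic values. A* begins with $\mathtt{OPEN}=\{s\}$, $\mathtt{CLOSED}=\emptyset$, and $g_s=0$. Each iteration selects the vertex $v\in\mathtt{OPEN}$ of smallest *score* $g_v+\rho_v$, with ties broken by a fixed total order on $V$. If $v=t$, the path given by the parent pointers is returned. Otherwise $v$ moves to $\mathtt{CLOSED}$ and is *expanded*: each child $c$ that is unseen or has $g_c>g_v+w_{(v,c)}$ receives the $g$-cost $g_c=g_v+w_{(v,c)}$ and the parent $v$, and is moved to or kept in $\mathtt{OPEN}$.

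A* *without reopening* skips children that are in $\mathtt{CLOSED}$. GBFS keeps all $g$-costs at zero, treats only unseen children, and stops as soon as $t$ appears as a child.

**Performance measure.** The utility $u_\rho(x)\in[0,H]$ is an arbitrary fixed function of the instance $x$ and the *execution*, that is, the sequence of lists and pointers produced on $x$ under $\rho$. Let $\mathcal U=\{u_\rho:\Pi\to[0,H]\mid\rho\in\mathbb R^V\}$.

## 3 Upper bounds on the pseudo-dimension

Call $(v,g)$ a *label* of an instance if $g_v=g$ occurs in the search on that instance for some $\rho$. The set of labels thus depends only on the instance. We first bound the pseudo-dimension in terms of the number of labels, and then count the labels.

### 3.1 Counting wins

Fix $N$ instances, each with finitely many labels. A *match* consists of one of these instances and two of its labels, $(v,g)$ and $(v',g')$, with $v\ne v'$. Its *winner* under $\rho$ is the vertex with the smaller of the scores $g+\rho_v$ and $g'+\rho_{v'}$, with ties broken by the fixed order. Let $W_v(\rho)$ be the total number of matches won by $v$.

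**Lemma 1.** *If $W_v(\rho)=W_v(\rho')$ for all $v\in V$, then $\rho$ and $\rho'$ give the same execution on each of the $N$ instances.*

*Proof.* Let $\theta=\rho'-\rho$. If a match is won by $v$ under $\rho$ and by its opponent $v'$ under $\rho'$, then the score of $v$ has risen relative to that of $v'$, so $\theta_v>\theta_{v'}$. Hence, on the left side of

$$
\sum_{\text{matches}}\big(\theta_{\text{winner under }\rho}-\theta_{\text{winner under }\rho'}\big)
=\sum_{v\in V}\theta_v\big(W_v(\rho)-W_v(\rho')\big)=0,
$$

a match contributes a positive amount if its winner changes, and zero otherwise. So no winner changes. Each iteration selects the open vertex whose current label beats those of all other open vertices, and no other step reads $\rho$. The executions therefore agree step by step. ∎

**Theorem 1.** *If every instance in $\Pi$ has at most $K$ labels, where $K\ge n$, then $\mathrm{Pdim}(\mathcal U)\le 6n\lg K$.*

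*Proof.* Suppose that $N\ge1$ instances are shattered. They have fewer than $NK^2$ matches, so the vector $(W_v(\rho))_{v\in V}$ takes at most $(NK^2)^n$ values. By Lemma 1 it determines all $N$ utilities, whence

$$2^N\le (NK^2)^n .$$

With $r=N/n$, this gives $2^r\le rnK^2\le rK^3$. If $r>6\lg K$, then $r>6$, and both $r$ and $K^3$ are less than $2^{r/2}$, a contradiction. ∎

### 3.2 Greedy best-first search and A* search

It remains to bound $K$. The counts are essentially those of [10], and we include their justification.

**Theorem 2** (cf. [10, Theorems 1–4])**.** *For A\*, with or without reopening,*

$$\mathrm{Pdim}(\mathcal U)\le 6n^2\lg n .$$

*The bound can be replaced by $6n^2\lg d$ if all out-degrees are at most $d$, and by $6n\lg(n^2\ell)$ if all weights are integers in $[0,\ell]$, where $\ell\ge1$. For GBFS, $\mathrm{Pdim}(\mathcal U)\le 6n\lg n$.*

*Proof.* Every $g$-cost of A* is the cost of a simple path from $s$. Indeed, attach the trivial path to $g_s=0$, and when expanding $v$ sets $g_c$, attach the path of $g_v$ extended by $(v,c)$. If $c$ were already on the path of $g_v$, it would earlier have received a $g$-cost of at most $g_v$. Since $g$-costs never increase, the update would not take place.

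Each simple path from $s$ is a prefix of one of the $(n-1)!$ orderings of $V$ that begin with $s$. So Theorem 1 applies with $K=n!\le n^n$.

If out-degrees are at most $d\ge2$, there are at most $\sum_{j<n}d^j$ such paths, and we take $K=d^n$. (If $d=1$, the execution does not depend on $\rho$, so the pseudo-dimension is zero.) With integer weights, each $g$-cost is an integer in $[0,(n-1)\ell]$, and we take $K=n^2\ell$. For GBFS, every label has the form $(v,0)$, and we take $K=n$. ∎

## 4 Lower bounds on the pseudo-dimension

As in [10], the lower bound uses unweighted graphs and takes the utility to be the length of the returned path.

**Theorem 3** (cf. [10, Theorem 5])**.** *Let $n\ge5$, let $\Pi$ be the class of unit-weight instances, and let $u_\rho(x)$ be the length of the returned path. Then $\mathrm{Pdim}(\mathcal U)\ge n-4$ for both GBFS and A\*.*

*Proof.* Write $V=\{s,t,a,b\}\cup[n-4]$. For $i\in[n-4]$, let $x_i$ consist of the two paths

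$$s\to i\to a\to t \qquad\text{and}\qquad s\to b\to t .$$

Given $S\subseteq[n-4]$, set $\rho_b=3$, set $\rho_i=4$ for $i\in[n-4]\setminus S$, and set all other values to zero. After $s$ is expanded on $x_i$, we have $\mathtt{OPEN}=\{i,b\}$.

In A*, the score of $b$ is $4$. If $i\in S$, then $i,a,t$ are selected with scores $1,2,3$. Otherwise $i$ has score $5$, so $b$ is selected, followed by $t$ with score $2$.

In GBFS, the score of $b$ is $3$. If $i\in S$, then $i$ and $a$ are selected with score $0$. Otherwise $i$ has score $4$, so $b$ is selected.

For both algorithms, $u_\rho(x_i)\ge3$ exactly when $i\in S$. ∎

## 5 Guarantees on the suboptimality of A*

For each instance $x$, fix an optimal simple $s$–$t$ path $P(x)$ independently of $\rho$, and define the *inconsistency*

$$
\Delta_\rho(x)=\sum_{(v,c)\in P(x),\ v\ne s}\max\{\rho_v-\rho_c-w_{(v,c)},\,0\}.
$$

It bounds the excess cost of the path returned by A* (see [11] and [10, Appendix C]). For this reason, Sakaue and Oki study the class $\hat{\mathcal U}=\{\Delta_\rho\mid\rho\in\mathbb R^V\}$. The argument of Section 3.1 applies to it, with subgradients in place of wins.

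**Theorem 4** (cf. [10, Theorem 6])**.** *We have $\mathrm{Pdim}(\hat{\mathcal U})\le 2n\lg(3n)$.*

*Proof.* Let $x_1,\dots,x_N$ be shattered with thresholds $z_1,\dots,z_N$, and put $S(\rho)=\{k:\Delta_\rho(x_k)\ge z_k\}$. Let $\mathbf e_v$ be the unit vector of $v$. For $k\in S(\rho)$, let $a_k(\rho)$ be the sum of $\mathbf e_v-\mathbf e_c$ over the edges $(v,c)$ whose term in $\Delta_\rho(x_k)$ is positive. For $k\notin S(\rho)$, let $a_k(\rho)=0$. Since $P(x_k)$ is simple, $a_k(\rho)\in\{-1,0,1\}^V$.

For $k\in S(\rho)$ and any $\rho'$, comparing the terms edge by edge gives

$$\langle a_k(\rho),\rho-\rho'\rangle\ge\Delta_\rho(x_k)-\Delta_{\rho'}(x_k).$$

It follows that $\langle a_k(\rho)-a_k(\rho'),\rho-\rho'\rangle$ is non-negative if $k$ lies in both $S(\rho)$ and $S(\rho')$, positive if it lies in exactly one, and zero if it lies in neither. Summing over $k$ shows that $\sum_k a_k(\rho)=\sum_k a_k(\rho')$ forces $S(\rho)=S(\rho')$. Hence $2^N\le(2N+1)^n$.

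With $r=N/n$, we get $2^r\le 3nr$. If $r>2\lg(3n)$, then $r>4$, and both $r$ and $3n$ are less than $2^{r/2}$, a contradiction. ∎

## 6 Conclusion and discussion

The executions of GBFS or A* on an entire sample are determined by $n$ integers, and the upper bounds of [10] follow from the range of these integers. The proof uses the fact that each score is a constant plus a single parameter. It does not directly cover heuristics that depend on features of the instance. Nor does it close the gap between the linear lower bound and the upper bounds for A* with general weights, although Appendix A removes a logarithmic factor from that gap when reopening is allowed.

## Appendix A. A sharper bound for A* with reopening

Nothing above depends on this appendix. An instance can have $(n-2)!$ distinct path costs [10, Example 1], but with reopening, few of them occur once the order of the heuristic values is fixed. The induction below is a local form of the standard invariant of A* [8], in the spirit of Martelli's analysis of re-expansions [9].

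Each $\rho$ induces a total order $\prec$ on $V$, obtained by sorting the values $\rho_v$ and breaking ties by the fixed order.

**Lemma 2.** *Fix an instance and a total order $\prec$. Over all $\rho$ that induce $\prec$, at most $4^n$ labels occur in A\* with reopening.*

*Proof.* Let $D(y,z)$ be the least cost of a $y$–$z$ path whose interior vertices are all $\prec z$. It depends only on the instance and on $\prec$.

Suppose that $v$ is selected with $g$-cost $g$, and let $P$ be the path attached to this cost in the proof of Theorem 2. For $y$ on $P$, let $p_y$ be the cost of $P$ up to $y$. By construction, each $y$ on $P$ was selected at a moment when $g_y=p_y$, and these moments occur in the order of $P$.

We claim that if $y$ comes before $z$ on $P$ and all vertices between them are $\prec z$, then

$$p_z=p_y+D(y,z). \tag{A1}$$

The inequality $\ge$ is immediate. Suppose that it is strict, let $Q$ be a path attaining $D(y,z)$, and consider the moment when $z$ is selected with $g_z=p_z$. We show by induction along $Q$ that every $q\ne y$ on $Q$ has been seen and satisfies

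$$g_q\le p_y+(\text{cost of } Q \text{ from } y \text{ to } q).$$

This holds for the successor of $y$, because $y$ was expanded with $g$-cost $p_y$. If it holds for an interior vertex $q$, then $g_q<p_z$ and $\rho_q\le\rho_z$. So $q$ has a smaller score than $z$ and must be closed. With reopening, a closed vertex has been expanded with its current $g$-cost, so the bound passes to the successor of $q$. At $q=z$ we obtain $g_z<p_z$, a contradiction. This proves (A1).

Now put $y_0=s$, and let $y_j$ be the $\prec$-largest vertex after $y_{j-1}$ on $P$, until $y_m=v$. Then $y_1\succ\dots\succ y_m$, and (A1) gives $g=\sum_{j=1}^m D(y_{j-1},y_j)$. Thus the set $\{y_1,\dots,y_m\}$ determines $(v,g)$, and at most $2^n$ labels are ever selected. Every other label arises from a selected one along one of at most $n-1$ edges. The total is at most $n2^n\le4^n$. ∎

**Theorem 5.** *For A\* with reopening, $\mathrm{Pdim}(\mathcal U)\le12n^2$.*

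*Proof.* Let $K=4^n$, and suppose that $N\ge1$ instances are shattered. For each of the $n!$ orders, apply the proof of Lemma 1 to the vectors $\rho$ inducing that order, forming matches only from the labels counted in Lemma 2. This gives $2^N\le n!\,(NK^2)^n$. With $r=N/n$, we get $2^r\le rn^2K^2\le rK^3$. As in Theorem 1, $r\le6\lg K=12n$. ∎
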